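# The guarded Conjugate Gradient method: deep pipelines in logarithmic precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipelined Conjugate Gradient methods overlap each global reduction with $l$ sparse matrix-vector products (SPMVs), but tend to lose accuracy and break down as $l$ grows. We first identify an obstruction. Take any deterministic pipelined scheme that uses one SPMV per iteration and reproduces the Lanczos process in exact arithmetic. On some matrix of condition number at most four, and with the scalars held fixed, it amplifies a single error in the Lanczos relation by $4^j$ in $j$ iterations.

We remove the obstruction by giving up exact equivalence. The *guarded* method adds a scalar simulation of its own error propagation to the inner product. It uses one SPMV and one non-blocking reduction per iteration and stores $2l+4$ work vectors. Let the symmetric $n\times n$ matrix have its spectrum in a known interval $[a,1]$, $a>0$, and use Chebyshev shifts. For every $l$, $O(\log(nlm/a))$ bits then guarantee $m$ iterations without breakdown and with a small residual gap. The computed coefficients are exact Lanczos coefficients of a matrix whose eigenvalues lie near the original eigenvalues or the shifts.

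If the right-hand side has a component bounded below in every eigenspace, the shifts can be learned between restarts by an exact computation on scalars. Greenbaum's bound for $k$ iterations is then reached, up to a constant factor and still in logarithmic precision, in fewer than $3k$ iterations and at most $\log_2(2k)$ pipeline fills.

## 1. Introduction

The Conjugate Gradient (CG) method [14] is the standard Krylov subspace solver for a symmetric positive definite system $Ax=b$. On a large parallel machine its running time is often set by the latency of the dot products. Pipelined methods hide this latency behind other work. Ghysels and Vanroose [11] overlap each reduction with one SPMV. Building on pipelined GMRES [10], Cornelis, Cools and Vanroose [9] introduced p($l$)-CG, which overlaps it with $l$ SPMVs.

Deeper pipelines come at a numerical price. In [9] the attainable accuracy deteriorates with $l$, depends sharply on the shifts that define the auxiliary basis, and square root breakdowns occur. The loss of accuracy is traced to the inverse of a basis transformation matrix $G$, and improving robustness is left as future work. New recurrences in [7] attain much better accuracy in experiments, but that paper states that it gives no forward or backward stability analysis. For $l=1$, residual replacement [8] and predict-and-recompute variants [5] spend additional SPMVs; see also [3]. The analysis of $s$-step Lanczos [2] assumes that the computed bases are well conditioned.

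The benchmark for a stability result is the theory of Paige [16] and Greenbaum [12]. If the computed vectors nearly satisfy the Lanczos recurrence and consecutive ones are nearly orthonormal, the computation behaves like exact CG on a matrix with eigenvalues in small intervals around those of $A$. Establishing these conditions for pipelined variants was left open in [5, 13], where the method of [11] is observed to violate them. To our knowledge no such guarantee is available for a deep pipeline.

This work gives a deep pipelined method for which a guarantee of this type holds on every symmetric positive definite matrix. There are three results.

1. **An obstruction (Theorem 2.1).** Overlap, one SPMV per iteration and exact equivalence to Lanczos together force exponential error propagation in the Lanczos relation on some matrix. This holds for deterministic schemes, with the scalars held at their exact values. Adaptive shifts and rearranged recurrences do not help.
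2. **A stable method (Theorem 4.1).** A small change of inner product excludes breakdown, bounds the residual gap and gives a backward error result of Greenbaum type, with the shifts as additional eigenvalues. With Chebyshev shifts only an interval containing the spectrum is needed, and the number of bits grows logarithmically with $l$.
3. **Full convergence rate (Theorem 5.3).** If $b$ has a component of at least a known size in every eigenspace, shifts selected exactly from the scalars of earlier runs remove the influence of the additional eigenvalues.

Simulating error growth by scalar recurrences is familiar from partial reorthogonalization [18] and residual replacement [8], where the simulation triggers a repair. The new idea is to include the simulation in the norm used to normalize the Lanczos vectors. Normalization then bounds the error growth, and no repair is needed.

Section 2 proves the obstruction and derives the method. Section 3 treats communication and storage. Section 4 contains the rounding error analysis, and Section 5 discusses convergence and the choice of shifts. Section 6 concludes.

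## 2. From p($l$)-CG to guarded p($l$)-CG

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric with spectrum $\Lambda\subset[a,1]$, where $0<a\le 1/2$ is known. We take $\|b\|=1$ and $x_0=0$. Vectors with index $-1$ are zero, $\delta_{-1}:=1$, and coordinate vectors are $e_0,e_1,\dots$. For a compact set $E\subset\mathbb R$, $E_r$ denotes its closed $r$-neighborhood and $\|q\|_E=\max_E|q|$.

### 2.1. Brief recapitulation of p($l$)-CG

The Lanczos vectors are $v_j=\psi_j(A)b$, where $\psi_{-1}=0$, $\psi_0=1$ and
$$\delta_j\psi_{j+1}(t)=(t-\gamma_j)\psi_j(t)-\delta_{j-1}\psi_{j-1}(t).\tag{2.1}$$
The p($l$)-CG method applies $A$ to auxiliary vectors $\pi_j(A)b$ instead of $v_j$. Here $\pi_j=(t-\sigma_1)\cdots(t-\sigma_j)$ for $j\le l$, and $\pi_j=\pi_l\psi_{j-l}$ for $j>l$. The two bases are related by $\psi_j=\sum_k (G^{-1})_{kj}\pi_k$.

### 2.2. An obstruction for methods equivalent to Lanczos

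Consider a deterministic procedure that forms its vectors as linear combinations of $b$ and the outputs $o_0,o_1,\dots$ of its SPMVs. Its coefficients are computed from dot products of such vectors. We call it a *pipelined Lanczos scheme* if, in exact arithmetic:

- (a) the input of SPMV $j$ is $\pi_j(A)b$, with $\pi_0=1$ and $\deg\pi_j=j$;
- (b) no dot product involving $o_j$ is used before the input of SPMV $j+1$ is formed;
- (c) it produces the Lanczos vectors and coefficients of $(A,b)$.

The polynomials $\pi_j$ may be chosen adaptively, and storage is unrestricted. The methods of [7, 9, 11] are of this type.

**Theorem 2.1.** *Let a pipelined Lanczos scheme perform $n-1$ SPMVs in dimension $n$, with $b=e_0$. There is a tridiagonal $A$ with spectrum in $[1/4,1]$ that has the following property. If an error $\xi$ is added to $o_0$ while all scalars keep their exact values, then*
$$\|Av_j-\delta_{j-1}v_{j-1}-\gamma_jv_j-\delta_jv_{j+1}\|\ge 4^j\|\xi\|$$
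*for every $j$ for which $v_{j+1}$ has been formed.*

*Proof.* Take off-diagonal entries $\delta_j=1/16$ and diagonal entries $\gamma_j\in\{3/8,7/8\}$, to be chosen. These are the Lanczos coefficients of $(A,e_0)$, and Gershgorin's theorem gives the spectral inclusion.

Write $\psi_j=\sum_kc_{kj}\pi_k$, and let $\iota_k$ be the input of SPMV $k$. In the exact run,
$$v_j=\sum_kc_{kj}\iota_k,\qquad \delta_{j-1}v_{j-1}+\gamma_jv_j+\delta_jv_{j+1}=\sum_kc_{kj}o_k .$$
The vectors $b,o_0,\dots,o_{n-2}$ are linearly independent. Both identities therefore hold coefficient by coefficient, and they survive the perturbation. The vector in the theorem thus equals $\sum_kc_{kj}(A\iota_k-o_k)=-c_{0j}\xi$.

Let $\phi(q)$ be the coefficient of $\pi_0$ in the expansion of $q$, so that $c_{0j}=\phi(\psi_j)$ and $c_{00}=1$. The vectors $b,Ab,\dots,A^jb$ depend only on $\gamma_0,\dots,\gamma_{j-1}$. By (b), so do $\pi_0,\dots,\pi_{j+1}$. Hence the three values of $\phi$ on the right of
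$$\delta_j\phi(\psi_{j+1})=\phi(t\psi_j)-\delta_{j-1}\phi(\psi_{j-1})-\gamma_j\phi(\psi_j)$$
are fixed before $\gamma_j$ is chosen. The two choices of $\gamma_j$ give right-hand sides that differ by $|\phi(\psi_j)|/2$. One of them therefore gives $|\phi(\psi_{j+1})|\ge4|\phi(\psi_j)|$. ∎

**Remark 2.2. Attainable accuracy with fixed shifts.** Theorem 2.1 concerns the Lanczos relation. With fixed shifts the solution can be affected too. In that case $\phi(q)=q(\sigma_1)$, and the same argument gives the residual gap $\sigma_1^{-1}\bigl(1-\psi_j(\sigma_1)/\psi_j(0)\bigr)\xi$.

For example, let $\gamma_j=\sigma_1=1/2$ and let $\delta_0,\delta_1,\dots$ alternate between $0.45$ and $0.025$. The condition number is at most $39$. We have $|\psi_{2k}(\sigma_1)|=18^k$, while Fischer's determinant inequality gives $|\psi_{2k}(0)|\le4.23^k$. The residual gap grows exponentially.

### 2.3. Deriving the guarded method

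We keep (a) and (b) and give up (c).

#### 2.3.1. Recurrences in the Lagrange basis

Let $\Sigma=\{\sigma_1,\dots,\sigma_l\}\subset[a,1]$ be distinct shifts. Let $P$ be the positive multiple of $\prod_i(t-\sigma_i)$ with $\min_i|P'(\sigma_i)|=1$. Put
$$P_i=\frac{P}{t-\sigma_i},\qquad w_i=\frac1{P'(\sigma_i)},\qquad L_i=w_iP_i .$$
Then $|w_i|\le1$, the $L_i$ are the Lagrange polynomials of $\Sigma$, and
$$\sum_iL_i=1,\qquad \sum_iw_i\,q(\sigma_i)=0\quad\text{if }\deg q\le l-2.\tag{2.2}$$
We measure the quality of the shifts by
$$\chi=\max\Bigl\{1,\ \max_i\|P_i(A)\|,\ \max_{i\ne k}|\sigma_i-\sigma_k|^{-1}\Bigr\}.$$

For any coefficients in (2.1), the vectors $y^i_j=L_i(A)v_j$ and $z_j=P(A)v_j$ satisfy $v_j=\sum_iy^i_j$ and
$$\begin{aligned}
\delta_jy^i_{j+1}&=(\sigma_i-\gamma_j)y^i_j-\delta_{j-1}y^i_{j-1}+w_iz_j,\\
\delta_jz_{j+1}&=(A-\gamma_j)z_j-\delta_{j-1}z_{j-1}.
\end{aligned}\tag{2.3}$$
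This is a Lagrange form of the coupled recurrences of [7]. It rests on the vanishing of the *gaps*
$$f^i_j=(A-\sigma_i)y^i_j-w_iz_j .$$

Bold letters will denote pairs of columns, as in $\mathbf s_j=[s_j,s_{j-1}]$. Define the transfer matrices and row vectors
$$M_j(t)=\begin{pmatrix}(t-\gamma_j)/\delta_j&1\\-\delta_{j-1}/\delta_j&0\end{pmatrix},\qquad M_{k:j}=M_k\cdots M_{j-1},\qquad \rho_{r,j}=\frac{(1,0)\,M_{r:j}}{\delta_{r-1}},$$
with $M_{j:j}=I$. The entries of $\rho_{r,j}$ are polynomials of degree at most $j-r$. Any solution of $\delta_rs_{r+1}=(t-\gamma_r)s_r-\delta_{r-1}s_{r-1}+\xi_r$ satisfies
$$\mathbf s_j=\mathbf s_kM_{k:j}(t)+\sum_{r=k}^{j-1}\xi_r\,\rho_{r+1,j}(t).\tag{2.4}$$
In finite precision the gaps $f^i_j$ obey this recurrence at $t=\sigma_i$, forced by local rounding errors. Each shift thus acts like an eigenvalue that the dot products cannot see.

#### 2.3.2. The guards

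To make the shifts visible, fix a small $\tau>0$. For a run of $m$ iterations define *guards* $g^i_j\in\mathbb R^{m+1}$ by
$$g^i_0=\tau e_0,\qquad \delta_jg^i_{j+1}=(\sigma_i-\gamma_j)g^i_j-\delta_{j-1}g^i_{j-1}+\tau e_{j+1}.\tag{2.5}$$
A guard receives a simulated error in a new direction in every iteration. It is never stored. We need only the $2\times2$ matrix $C^i_j=(\mathbf g^i_j)^T\mathbf g^i_j$, which satisfies
$$C^i_0=\operatorname{diag}(\tau^2,0),\qquad C^i_{j+1}=M_j(\sigma_i)^TC^i_jM_j(\sigma_i)+\operatorname{diag}(\tau^2/\delta_j^2,0).\tag{2.6}$$

Set $u_j=(v_j,g^1_j,\dots,g^l_j)$ and $B=A\oplus\sigma_1I\oplus\dots\oplus\sigma_lI$. Let $H_j$ be the Gram matrix of $(Bu_j,u_j,u_{j-1})$, indexed by $1,2,3$. We choose the coefficients by the Lanczos formulas for these extended vectors:
$$\gamma_j=(H_j)_{12}-\delta_{j-1}(H_j)_{23},\qquad \delta_j=\sqrt{c^TH_jc+l\tau^2},\quad c=(1,-\gamma_j,-\delta_{j-1})^T.\tag{2.7}$$
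For $\tau=0$ this is the Lanczos process.

#### 2.3.3. Computing the coefficients from delayed dot products

Expressing current dot products through older ones goes back to [19]. Let $k=\max(0,j-l+1)$. Apply (2.4) to each $y^i$ and sum over $i$. For $r\ge k$ the entries of $\rho_{r+1,j}$ have degree at most $l-2$, so the terms containing $z_r$ cancel by (2.2). This leaves
$$\mathbf v_j=\sum_i\mathbf y^i_kM_{k:j}(\sigma_i).\tag{2.8}$$

Put $X_k=[\mathbf y^1_k,\dots,\mathbf y^l_k,\mathbf z_k]$ and $\Gamma_k=X_k^TX_k$. Let $K_j$ be the $(2l+2)\times3$ matrix with the $2\times 3$ blocks
$$M_{k:j}(\sigma_1)D_1,\ \dots,\ M_{k:j}(\sigma_l)D_l,\ \sum_iw_iM_{k:j}(\sigma_i)D_0,$$
where $D_i=\begin{pmatrix}\sigma_i&1&0\\0&0&1\end{pmatrix}$ for $i\ge1$ and $D_0=\begin{pmatrix}1&0&0\\0&0&0\end{pmatrix}$. Since $A\mathbf y^i_k=\sigma_i\mathbf y^i_k+w_i\mathbf z_k$, relation (2.8) gives $[Av_j,v_j,v_{j-1}]=X_kK_j$. Hence
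$$H_j=K_j^T\Gamma_kK_j+\sum_iD_i^TC^i_jD_i.\tag{2.9}$$

By the symmetry of $A$, most entries of $\Gamma_k$ have Cauchy-like structure and require no dot product of their own:
$$(y^i_r,y^{i'}_s)=\frac{w_{i'}(y^i_r,z_s)-w_i(z_r,y^{i'}_s)}{\sigma_i-\sigma_{i'}},\qquad i\ne i',\quad r,s\in\{k,k-1\}.\tag{2.10}$$

#### 2.3.4. Filling the pipeline

Let $\varphi_0,\dots,\varphi_{l-1}$ be the orthonormal polynomials of the counting measure on $\Sigma$. The matrix $Q=(\varphi_k(\sigma_i))_{k,i}$ is orthogonal, and $J=Q\operatorname{diag}(\sigma_i)Q^T$ is an unreduced tridiagonal matrix. Moreover $Q\mathbf 1=\sqrt l\,e_0$, and $Qw=\|w\|e_{l-1}$ by (2.2).

Starting from $s_0=b/\sqrt l$, we determine $S=[s_0,\dots,s_{l-1}]$ and $z_0$ column by column from the first of the equations
$$AS=SJ+z_0(Qw)^T,\qquad [y^1_0,\dots,y^l_0]=SQ.\tag{2.11}$$
This takes $l$ SPMVs. Multiplying the first equation by $Q$ shows that $f^i_0=0$. Also $\sum_iy^i_0=b$.

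The solution is updated by the D-Lanczos formulas, as in [9]. This completes the method.

> **Algorithm 1. Guarded p($l$)-CG.** Input: $A,b,l,m,\Sigma,\tau$.
>
> 1. Compute $y^i_0,z_0$ by (2.11). Set $C^i_0=\operatorname{diag}(\tau^2,0)$, $x_0=0$, $\zeta_0=1$.
> 2. **For** $j=0,\dots,m-1$, perform lines 3–9.
> 3. Start reduction $j$, which contains the dot products (3.1).
> 4. Compute $Az_j$.
> 5. Wait for reduction $k=\max(0,j-l+1)$. Assemble $\Gamma_k$ using (2.10).
> 6. Form each $M_{k:j}(\sigma_i)$ from left to right, then $K_j$, then $H_j$ by (2.9).
> 7. Compute $\gamma_j,\delta_j$ by (2.7).
> 8. Compute $y^i_{j+1},z_{j+1}$ by (2.3) and $C^i_{j+1}$ by (2.6).
> 9. Set $d_j=\gamma_j-\delta_{j-1}^2/d_{j-1}$, with $d_0=\gamma_0$. Set $p_j=(\sum_iy^i_j-\delta_{j-1}p_{j-1})/d_j$, $x_{j+1}=x_j+\zeta_jp_j$ and $\zeta_{j+1}=-\zeta_j\delta_j/d_j$.

## 3. Implementation considerations

### 3.1. Hiding communication

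Reduction $k$ consists of the $5l+2$ dot products
$$(y^i_k,y^i_k),\ (y^i_k,y^i_{k-1}),\ (y^i_k,z_k),\ (y^i_k,z_{k-1}),\ (y^i_{k-1},z_k),\ (z_k,z_k),\ (z_k,z_{k-1}).\tag{3.1}$$
Together with reduction $k-1$ and (2.10), they determine $\Gamma_k$.

For $k\ge1$ the result is first needed in iteration $k+l-1$. The reduction therefore overlaps the $l$ products $Az_k,\dots,Az_{k+l-1}$. Only reduction $0$ is exposed. Suppose that an SPMV takes one time unit, a reduction takes $l$ units, and local work is neglected, as in the performance model of [9]. A run of $m$ iterations then takes at most $m+2l$ units.

### 3.2. Storage and local work

The new vectors in (2.3) overwrite those with index $j-1$. Each iteration takes $O(ln)$ vector flops and $O(l^2)$ scalar flops. The guards account for $O(l)$ scalar flops and no communication.

| Method | Time per iteration | Dot products | Vectors besides $x,b$ |
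|---|---|---|---|
| CG | 2 reductions + SPMV | $2$ | $3$ |
| p($l$)-CG [9] | max(reduction$/l$, SPMV) | $l+1$ | $3l+3$ |
| Algorithm 1 | max(reduction$/l$, SPMV) | $5l+2$ | $2l+4$ |

## 4. Analysis of guarded p($l$)-CG in finite precision arithmetic

We assume that scalar operations have relative error at most $\epsilon$, that no overflow or underflow occurs, and that
$$\|\mathrm{fl}(Av)-Av\|\le\epsilon\|v\|,\qquad |\mathrm{fl}((v,v'))-(v,v')|\le\epsilon\|v\|\|v'\|.$$
This holds with $\epsilon=O(n^{3/2})$ times the unit roundoff. The shifts and the constants that depend only on them, namely $w_i$, $\|w\|$, $(\sigma_i-\sigma_k)^{-1}$, $Q$ and $J$, are supplied with entrywise relative error at most $\epsilon$. All of Algorithm 1 runs in working precision.

From now on $y,z,\gamma,\delta,d,p,x,\zeta$ denote computed quantities. The objects $v_j=\sum_iy^i_j$, $f$, $g$, $u$, $\psi$, $M$, $\rho$, $K$ and the Gram matrices $C,\Gamma,H$ are defined exactly from them. A bar marks the algorithm's approximation to such an object. Constants in $O(\cdot)$ are absolute.

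An *$h$-model* is a symmetric matrix $\hat A$ together with a unit vector $\hat b$ such that
$$\|\hat A-A\oplus A'\|_F\le h,\qquad \|\hat b-(b,0)\|\le h,$$
for some symmetric $A'$ with spectrum in $\Lambda\cup\Sigma$.

**Theorem 4.1.** *There are absolute constants $c_0,c_1>0$ with $c_0c_1\le1/4$ for which the following holds. Suppose that*
$$N\ge\max\{m,l,\chi,1/a\},\qquad 0<\tau\le c_0N^{-5},\qquad \epsilon\le(\tau/N)^8,\tag{4.1}$$
*and put $h=c_1N^4\tau$, so that $h\le a/4$.*

1. *Algorithm 1 does not break down. All radicands are positive, $\delta_j\ge\tau/2$ and $d_j\ge a/2$.*
2. *Throughout the run, $\|v_j\|^2\le1+\tau$ and*
$$\|Av_j-\delta_{j-1}v_{j-1}-\gamma_jv_j-\delta_jv_{j+1}\|\le c_1N^5\epsilon/\tau,\qquad \|b-Ax_j-\zeta_jv_j\|\le c_1N^7\epsilon/\tau .$$
3. *The computed $\gamma_j,\delta_j$, $j<m$, are the exact Lanczos coefficients of an $h$-model.*
4. *There is an $h$-model on which exact CG has residual norms $(1+O(N\epsilon))|\zeta_j|$ for $j\le m$.*

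The theorem makes no assumption on the computed basis or coefficients. Its proof occupies the rest of this section. Whenever we absorb a small term, we use (4.1) with $c_0$ sufficiently small.

### 4.1. Two auxiliary results

The first lemma is a form of Greenbaum's theorem [12], and we claim no novelty for it. The proof in Appendix A uses Paige's construction [17]; see also the recent short treatment by Chen [4].

**Lemma 4.2.** *Let $B$ be symmetric and let $u_0,\dots,u_j$ be unit vectors, $j\ge1$. Suppose that for $r<j$ we have $\delta_r>0$ and*
$$\|Bu_r-\delta_{r-1}u_{r-1}-\gamma_ru_r-\delta_ru_{r+1}\|\le\omega,\qquad \delta_r|(u_r,u_{r+1})|\le\omega.$$
*Then there is a symmetric $\mathcal E$ with $\|\mathcal E\|_F\le40j^3\omega$ such that $\gamma_r,\delta_r$, $r<j$, are the Lanczos coefficients of $I_{j+1}\otimes B+\mathcal E$ with starting vector $(u_0,0,\dots,0)$.*

The second lemma shows that small gaps keep the auxiliary vectors bounded.

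**Lemma 4.3.** *For arbitrary vectors $y^i,z$, put $v=\sum_iy^i$ and $f^i=(A-\sigma_i)y^i-w_iz$. Then $\|z\|$ and all $\|y^k\|$ are at most $\chi\|v\|+4l\chi^2\max_i\|f^i\|$.*

*Proof.* Summing $P(A)y^i=L_i(A)z+P_i(A)f^i$ over $i$ gives
$$z=P(A)v-\sum_iP_i(A)f^i .$$
For $i\ne k$ let $P_{ik}=P/((t-\sigma_i)(t-\sigma_k))=(P_i-P_k)/(\sigma_i-\sigma_k)$. Then $L_k(A)y^i-L_i(A)y^k=P_{ik}(A)(w_kf^i-w_if^k)$. Summing over $i\neq k$ gives
$$y^k=L_k(A)v-\sum_{i\ne k}P_{ik}(A)(w_kf^i-w_if^k).$$
The claim follows because $P(A)$, $P_i(A)$ and $L_k(A)$ have norm at most $\chi$, and $\|P_{ik}(A)\|\le2\chi^2$. ∎

### 4.2. Local rounding errors in the initial fill

Let $\mu$ be the largest norm of the computed vectors $s_0,\dots,s_{l-1},z_0$. The entries of $J$ are at most one in modulus. Each column of the first equation in (2.11) therefore holds up to $O(\epsilon\mu)$. Forming $SQ$ adds $O(N^2\epsilon\mu)$ per column. Hence $\|f^i_0\|=O(N^2\epsilon\mu)$ and $\|v_0-b\|=O(N^3\epsilon\mu)$.

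By Lemma 4.3, the norms of $y^i_0$ and $z_0$ are at most $\chi+O(N^5\epsilon\mu)$. Since $Q$ is orthogonal, it follows that $\mu\le N^2+O(N^6\epsilon\mu)$, and so $\mu\le2N^2$. We conclude that
$$\|f^i_0\|=O(N^4\epsilon),\qquad \|v_0-b\|=O(N^5\epsilon),\qquad \|y^i_0\|,\|z_0\|\le2\chi.\tag{4.2}$$

### 4.3. Bounding the gaps and the recurrence coefficients

Line 9 has no influence on lines 3–8. For the latter we prove the following statement by induction on $j\le m$.

**Statement $\mathrm I_j$.** Iterations $0,\dots,j-1$ are completed. For $r\le j$,
$$\bigl|\|u_r\|^2-1\bigr|\le\tau,\qquad \|y^i_r\|,\|z_r\|\le2\chi .$$
For $0\le r<j$, we have $|\gamma_r|\le2$, $\tau/2\le\delta_r\le2$ and
$$\delta_r|(u_r,u_{r+1})|\le3\tau,\qquad \|Bu_r-\delta_{r-1}u_{r-1}-\gamma_ru_r-\delta_ru_{r+1}\|\le2N\tau .$$

Statement $\mathrm I_0$ follows from (4.2) and $\|u_0\|^2=\|v_0\|^2+l\tau^2$. Assume $\mathrm I_j$ for some $j<m$. It contains only explicit constants, so the implied constants below do not grow with $j$.

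*Step 1: the guards bound the transfer matrices.* By (2.4) and (2.5),
$$\mathbf g^i_s=\tau\sum_{r=0}^se_r\,\rho_{r,s}(\sigma_i).$$
Thus $\tau\rho_{r,s}(\sigma_i)$ is a row of the matrix $[u_s,u_{s-1}]$, whose Frobenius norm is at most $2$. For $r<s$ the two rows of $M_{r:s}$ are $\delta_{r-1}\rho_{r,s}$ and $-\delta_{r-1}\rho_{r+1,s}$. Therefore
$$\|\rho_{r,s}(\sigma_i)\|\le2/\tau,\qquad \|M_{r:s}(\sigma_i)\|\le6/\tau,\qquad 0\le r\le s\le j.\tag{4.3}$$

*Step 2: the gaps.* For $r<j$ the computed vectors satisfy (2.3) up to local errors $O(N\epsilon)$. Apply $A-\sigma_i$ to the first recurrence and subtract $w_i$ times the second. The result is
$$\delta_rf^i_{r+1}=(\sigma_i-\gamma_r)f^i_r-\delta_{r-1}f^i_{r-1}+O(N\epsilon).$$
Now (2.4), (4.2) and the first bound in (4.3) give
$$\|f^i_s\|=O(N^4\epsilon/\tau),\qquad s\le j.\tag{4.4}$$

*Step 3: the computed Gram matrix.* We show that
$$\bar H_j=H_j+O(N^8\epsilon/\tau^4)=H_j+O(\tau^4).\tag{4.5}$$
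Four sources of error have to be considered.

- **Prediction.** The cancellation that led to (2.8) is exact for any coefficients. Only the local errors remain, so by (4.3) relation (2.8) holds up to $O(N^3\epsilon/\tau)$. With (4.4) this gives $X_kK_j=[Av_j,v_j,v_{j-1}]+O(N^5\epsilon/\tau^2)$. The three columns have norm $O(1)$, so (2.9) holds up to $O(N^5\epsilon/\tau^2)$.

- **Dot products.** The entries of $\Gamma_k$ are $O(N^2)$. Formula (2.10) omits the term $[(y^i_r,f^{i'}_s)-(f^i_r,y^{i'}_s)]/(\sigma_i-\sigma_{i'})$. Including rounding, each entry of $\bar\Gamma_k-\Gamma_k$ is therefore $O(N^6\epsilon/\tau)$.

- **Transfer matrices.** Each multiplication by $M_r$ commits an error $O(\epsilon/\tau)\|\bar M_{k:r}\|$. This error is then multiplied by an exact product $M_{r+1:s}$. By (4.3), the largest total error $e$ satisfies $e\le O(N\epsilon/\tau^2)(6/\tau+e)$, so $e=O(N\epsilon/\tau^3)$. The columns of $K_j$ thus have 1-norm $O(N/\tau)$, and those of $\bar K_j-K_j$ have 1-norm $O(N^2\epsilon/\tau^3)$.

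- **Guards.** Each step of (2.6) commits an error $O(\epsilon/\tau^2)(1+\|\bar C^i_r\|)$, which is then multiplied on both sides by an exact transfer matrix. Since $\|C^i_r\|\le4$, the same argument gives $\|\bar C^i_j-C^i_j\|=O(N\epsilon/\tau^4)$.

The last three items contribute $O(N^8\epsilon/\tau^3)$, $O(N^5\epsilon/\tau^4)$ and $O(N^2\epsilon/\tau^4)$ to (2.9). Rounding in the evaluation of (2.9) adds $O(N^5\epsilon/\tau^2)$. This proves (4.5).

*Step 4: the next coefficients.* By (2.7) and (4.5),
$$\gamma_j=(Bu_j,u_j)-\delta_{j-1}(u_j,u_{j-1})+O(\tau^4),$$
so $|\gamma_j|\le2$. Put $u^+=(B-\gamma_j)u_j-\delta_{j-1}u_{j-1}$, which has norm at most $5\sqrt{1+\tau}$. The computed radicand equals $\|u^+\|^2+l\tau^2+O(\tau^4)$. It is therefore positive, and $\tau/2\le\delta_j\le6$.

The local errors of (2.3) in iteration $j$ are again $O(N\epsilon)$. Summing the first recurrence over $i$ and using (4.4) gives
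$$\delta_jv_{j+1}=(A-\gamma_j)v_j-\delta_{j-1}v_{j-1}+O(N^5\epsilon/\tau).\tag{4.6}$$
Combining this with (2.5), we obtain
$$\delta_ju_{j+1}=u^++\tau(0,e_{j+1},\dots,e_{j+1})+O(\tau^4).$$
The middle term has norm $\sqrt l\,\tau$ and is orthogonal to both $u^+$ and $u_j$. Consequently
$$\delta_j^2\|u_{j+1}\|^2=\delta_j^2+O(\tau^4),\qquad \delta_j(u_j,u_{j+1})=\gamma_j(1-\|u_j\|^2)+O(\tau^4).$$
As $\delta_j\ge\tau/2$, these relations give the three bounds in $\mathrm I_{j+1}$ that involve $u_{j+1}$.

*Step 5: closing the induction.* The bound on $\|u_{j+1}\|$ extends the first estimate in (4.3), and hence (4.4), to $s=j+1$. Lemma 4.3 then yields
$$\|y^i_{j+1}\|,\ \|z_{j+1}\|\le\chi\sqrt{1+\tau}+O(N^7\epsilon/\tau)\le2\chi .$$

Finally, the normalized vectors $u_r/\|u_r\|$, $r\le j+1$, satisfy Lemma 4.2 with $\omega=O(N\tau)$. The first of them is within $O(N\tau)$ of $(b,0)$. For a suitable $c_1$, the coefficients computed so far are thus Lanczos coefficients of an $h$-model. In particular $\delta_j\le\|\hat A\|\le1+h\le2$, which completes $\mathrm I_{j+1}$.

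We have proved part 3 of the theorem and all claims in parts 1 and 2 that do not concern line 9.

### 4.4. Bounding the residual gap

Let $T_j$ be the $j\times j$ tridiagonal matrix of the computed coefficients. By part 3, its eigenvalues lie in $[a-h,1+h]$.

As long as the earlier pivots are positive, the computed pivot satisfies $d_j=\tilde\gamma_j-\tilde\delta_{j-1}^2/d_{j-1}$. Here $\tilde\gamma_j$ and $\tilde\delta_{j-1}$ are relative $O(\epsilon)$ perturbations of $\gamma_j$ and $\delta_{j-1}$, and we put $\tilde\gamma_0=\gamma_0$ and $\tilde\delta_{m-1}=\delta_{m-1}$. So $d_j$ is an exact pivot of a matrix $\tilde T_{j+1}$ with eigenvalues in $[a/2,2]$. By induction, all $d_j$ lie in $[a/2,2]$. This completes part 1.

The perturbed coefficients also satisfy Lemma 4.2 with $\omega=O(N\tau)$, so they too belong to an $h$-model. Its CG residual norms are $|\tilde\zeta_j|$, where $\tilde\zeta_0=1$ and $\tilde\zeta_{j+1}=-\tilde\zeta_j\tilde\delta_j/d_j$. Since $\tilde\zeta_j=(1+O(N\epsilon))\zeta_j$, part 4 follows.

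Factor $\tilde T_j=U^T\operatorname{diag}(d_r)^{-1}U$, where $U$ is upper bidiagonal with entries $d_r$ and $\tilde\delta_r$. Both $\|\tilde T_j^{-1}\|$ and $\|U^{-1}\|$ are at most $2/a\le2N$. Put $\theta=\tilde T_j^{-1}e_0$. Then $U\theta=(\tilde\zeta_0,\dots,\tilde\zeta_{j-1})^T$ and $\tilde\zeta_j=-\tilde\delta_{j-1}\theta_{j-1}$, and both are $O(N)$.

Let $V_j=[v_0,\dots,v_{j-1}]$ and $\mathcal P=[p_0,\dots,p_{j-1}]$. By line 9, each column of $V_j-\mathcal PU$ is $O(N^3\epsilon+\epsilon\|\mathcal P\|)$. Since $\|V_j\|\le2\sqrt N$, it follows first that $\|\mathcal P\|=O(N^{3/2})$ and then that $\|V_j-\mathcal PU\|=O(N^{7/2}\epsilon)$. The updates of the solution give
$$x_j=\mathcal PU\theta+O(N^{7/2}\epsilon)=V_j\theta+O(N^{9/2}\epsilon).$$
By (4.6),
$$AV_j\theta=V_j\tilde T_j\theta+\tilde\delta_{j-1}\theta_{j-1}v_j+O(N^{13/2}\epsilon/\tau)=v_0-\tilde\zeta_jv_j+O(N^{13/2}\epsilon/\tau).$$
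Together with (4.2), this shows that $b-Ax_j=\zeta_jv_j+O(N^7\epsilon/\tau)$. The proof of Theorem 4.1 is complete. ∎

**Remark 4.4. The role of the guards.** The single estimate (4.3) controls both the gaps and the conditioning of the delayed dot products. A link between bounded orthogonal polynomials and stability is known for the Lanczos algorithm on regular spectra [6]. There boundedness is a property of the problem, whereas the guards enforce it at the shifts for every problem.

## 5. Convergence and the choice of shifts

Exact CG minimizes the energy norm of the error. An $h$-model has condition number at most $3/(2a)$, and the residual gap in Theorem 4.1 is at most $\tau^6$. For the model in part 4, every polynomial $q$ with $\deg q\le j$ and $q(0)=1$ therefore satisfies
$$\max\bigl\{|\zeta_j|,\ \|b-Ax_j\|-\tau^6\bigr\}\le\sqrt{2/a}\,\|q(\hat A)\hat b\|\le\sqrt{2/a}\,\|q\|_{(\Lambda\cup\Sigma)_h}.\tag{5.1}$$
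This is Greenbaum's bound, with $1/a$ in the role of the condition number and the shifts added to the spectrum.

### 5.1. Chebyshev shifts

**Corollary 5.1.** *Let the shifts be the zeros of the degree $l$ Chebyshev polynomial of $[a,1]$. Then $\chi\le l^2$, so Theorem 4.1 applies with $N=\max\{m,l^2,1/a\}$. Under (4.1), for $j\le m$,*
$$\|b-Ax_j\|\le2\sqrt{2/a}\left(\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1}\right)^j+\tau^6,\qquad\hat\kappa=\frac{1+h}{a-h}.$$
*For $\tau=c_0N^{-5}$, a precision of $O(\log(nlm/a))$ bits suffices.*

*Proof.* On $[-1,1]$, the derivative of the Chebyshev polynomial has modulus at most $l^2$ everywhere and at least $l$ at the zeros. The mean value theorem gives $\|P_i\|_{[a,1]}\le l$. The zeros in $[-1,1]$ are at least $4/l^2$ apart, so the shifts are at least $1/l^2$ apart. Now insert the scaled Chebyshev polynomial of $[a-h,1+h]$ into (5.1). ∎

### 5.2. Learning the shifts

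A shift inside a large spectral gap can weaken (5.1). We show that the method can find shifts that avoid this. Below, $q[x,x']$ denotes a divided difference.

**Lemma 5.2.** *Let $E\subset[0,2]$ be a finite union of closed intervals, each of length at least $s>0$. For $d\ge1$ put*
$$\Psi_d(x)=\max\{|q(x)|:\deg q\le d,\ \|q\|_E\le1\}.$$

1. *If $\deg q\le d$ and $x,x'\in E$, then $|q[x,x']|\le4d^2\|q\|_E/s$.*
2. *For all real $x,x'$, we have $\Psi_d(x')\le\exp(2d^2|x-x'|/s)\,\Psi_d(x)$.*
3. *For $x\in[0,2]$, we have $\Psi_{2d}(x)\le68d^3\,\Psi_d(x)^2/s$.*

*Proof.* Markov's inequality gives $\|q^{(r)}\|_E\le(2d^2/s)^r\|q\|_E$. Taylor expansion at $x$ proves part 2. It also proves part 1 when $2d^2|x-x'|\le s$. In the remaining case use $|q(x)-q(x')|\le2\|q\|_E$.

For part 3, let $t_0,\dots,t_d\in E$ maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials satisfy $\|\ell_i\|_E\le1$. Let $F$ be a multiple of $\prod_i(t-t_i)$ with $\min_i|F'(t_i)|=1$. Then $F=\pm(t-t_i)\ell_i$ for some $i$, so $|F(x)|\le2\Psi_d(x)$.

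Let $\deg q\le2d$ and $\|q\|_E\le1$. We can write
$$q=\sum_iq(t_i)\ell_i+F\tilde q,\qquad \tilde q=\sum_i\frac{q[t_i,\cdot\,]}{F'(t_i)} .$$
The first identity shows that $\deg\tilde q<d$. The second and part 1 give $\|\tilde q\|_E\le16(d+1)d^2/s$. Since $\Psi_d\ge1$ and $s\le2$,
$$|q(x)|\le(d+1)(1+32d^2/s)\Psi_d(x)^2\le68d^3\Psi_d(x)^2/s .\qquad∎$$

Call $\Sigma$ *adapted* to $E$ if $\Sigma\subset E$ and $\|L_i\|_E\le2$ for all $i$. Such shifts are found by exchange. Start from equispaced points in one interval of $E$, and replace $\sigma_i$ by $x\in E$ whenever $|L_i(x)|>2$. Each exchange at least doubles the modulus of the Vandermonde determinant, so $O(l^2\log(4l/s))$ exchanges suffice. This choice is related to the Leja ordering used for Newton bases [1].

If $\Lambda\subset E\subset[a,1]$, adapted shifts satisfy
$$\chi\le8l^2/s.\tag{5.2}$$
Indeed, $P=\pm(t-\sigma_i)L_i$ for some $i$, so $\|P\|_E\le2$. Part 1 of the lemma then bounds both $P_i(\lambda)=P[\lambda,\sigma_i]$ and $(\sigma_i-\sigma_k)^{-1}=L_i[\sigma_i,\sigma_k]$.

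We locate the spectrum through a level set of the Christoffel function, a standard device in support estimation [15]. Fix $0<\eta\le a/4$, $0<\beta\le1$, $0<\mathrm{tol}<1$ and a power of two $m_*\ge2$. Put
$$\nu=\eta/m_*^2,\qquad N=16l^2/\nu,\qquad \tau=c_0\,\beta^2\,\mathrm{tol}\,N^{-10}.$$

> **Algorithm 2. Guarded p($l$)-CG with learned shifts.** Set $E=[a,1]$. For $m=2,4,\dots,m_*$:
>
> 1. Choose $l$ shifts adapted to $E$.
> 2. Run $m$ iterations of Algorithm 1 from $x_0=0$. Return $x_j$ as soon as $|\zeta_j|\le2\,\mathrm{tol}/\sqrt a$.
> 3. Let $\Omega=\{t\in[a-\nu/2,1+\nu/2]:\sum_{j=0}^m\psi_j(t)^2\le4(m+1)/\beta^2\}$. Set $E=\Omega_\nu\cap[a,1]$.

Lines 1 and 3 use only the computed coefficients and need no vectors or communication. We assume that these two lines are carried out exactly.

**Theorem 5.3.** *Suppose that the projection of $b$ on every eigenspace of $A$ has norm at least $\beta$, and that $\epsilon\le(\tau/N)^8$. A precision of $O(\log(nlm_*/(\eta\beta\,\mathrm{tol})))$ bits suffices for the latter. Then every iterate of every run of Algorithm 2 satisfies*
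$$\|b-Ax_j\|\le\sqrt{2/a}\min_{\deg q\le j,\ q(0)=1}\bigl(\|q(A)b\|+\eta\|q\|_{\Lambda_\eta}\bigr)+\tau^6.\tag{5.3}$$
*Suppose in addition that some polynomial of degree $k\le m_*$ has $q(0)=1$ and $\|q\|_{\Lambda_\eta}\le\mathrm{tol}$. Then Algorithm 2 returns an $x$ with $\|b-Ax\|\le3\,\mathrm{tol}/\sqrt a$, after fewer than $3k$ iterations in total and at most $\log_2(2k)$ runs.*

*Proof.* Let $\Psi_d$ refer to the set $\Lambda_\eta$, for which $s=2\eta$. We claim that at the start of the run of length $m$,
$$\Lambda\subset E\qquad\text{and}\qquad\Psi_{m/2}\le N/\beta\ \text{ on }E.\tag{5.4}$$
This holds for $m=2$, because $\Psi_1\le1+1/\eta$ on $[a,1]$.

Assume (5.4). By construction, the intervals of $E$ have length at least $\nu/2$, so $\chi\le N$ by (5.2). Theorem 4.1 therefore applies, with $h\le\beta^2N^{-6}$. Parts 3 and 2 of Lemma 5.2 give
$$\Psi_m\le\frac{12m_*^3}{\eta}\Bigl(\frac N\beta\Bigr)^2\le\frac{N^4}{\beta^2}\qquad\text{on }E_\nu.\tag{5.5}$$

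*The shifts do not delay this run.* Let $(\hat A,\hat b)$ be any $h$-model and let $\deg q\le m$. The spectra of $\hat A$ and $A\oplus A'$ lie in $E_\nu$. Use an eigenbasis of the first matrix on the left and one of the second on the right. The entries of $q(\hat A)-q(A\oplus A')$ are then those of $\hat A-A\oplus A'$ multiplied by divided differences of $q$. Part 1 of Lemma 5.2, applied to $E_\nu$, and (5.5) yield
$$\|q(\hat A)\hat b\|\le\|q(A)b\|+\frac{3m_*^2h}{\nu}\|q\|_{E_\nu}\le\|q(A)b\|+\eta\|q\|_{\Lambda_\eta}.\tag{5.6}$$
With (5.1), this proves (5.3) for the current run.

*The next set contains the spectrum.* Take the model from part 3 of Theorem 4.1. The vectors $\psi_j(\hat A)\hat b$, $j\le m$, are orthonormal. For $\lambda\in\Lambda$, choose a unit eigenvector $e$ of $A$ with $(e,b)\ge\beta$ and pad it with zeros. Then $\|(\hat A-\lambda)e\|\le h$.

Let $\Pi$ be the spectral projector of $\hat A$ for $[\lambda-\nu/2,\lambda+\nu/2]$. We obtain $\|e-\Pi e\|\le2h/\nu$, and so $\|\Pi\hat b\|\ge\beta-h-2h/\nu\ge\beta/2$. Since $\sum_{j\le m}\|\psi_j(\hat A)\hat b\|^2=m+1$, this interval contains a point of $\Omega$. Hence $\lambda\in\Omega_\nu$.

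*Polynomials remain bounded on the next set.* Let $t\in\Omega$ and $\deg q\le m$, and expand $q$ in the $\psi_j$. The Cauchy–Schwarz inequality and (5.6) give
$$|q(t)|\le\frac{2\sqrt{m+1}}\beta\|q(\hat A)\hat b\|\le\frac{2\sqrt{m+1}}\beta(1+\eta)\|q\|_{\Lambda_\eta}.$$
Passing from $\Omega$ to $\Omega_\nu$ costs at most a factor $\exp(1)$, by part 2 of Lemma 5.2. Thus $\Psi_m\le N/\beta$ on the new set $E$. This establishes (5.4) for the next run.

*Termination.* Consider the first run with $m\ge k$. By (5.1) and (5.6), $|\zeta_k|\le\sqrt{2/a}\,(1+\eta)\,\mathrm{tol}$, so the stopping test is met by step $k$. The earlier runs contain fewer than $2k$ iterations, and the number of runs is at most $\log_2(2k)$. Whenever the test is met, part 2 of Theorem 4.1 gives the stated residual bound. ∎

In the cost model of Section 3.1, Algorithm 2 takes at most $3k+2l\log_2(2k)$ time units. By comparison, $k$ iterations of classic CG take $(2l+1)k$ units.

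**Remark 5.4. Arbitrary right-hand sides.** The assumption on $b$ can be enforced by adding $\mathrm{tol}/n$ times a standard Gaussian vector. With probability at least $1-2/n$, the perturbation has norm at most $\mathrm{tol}$ and all $n$ components in a fixed eigenbasis have modulus at least $\mathrm{tol}/n^3$. This follows from the second moment of the norm and the bound on the Gaussian density. After normalization one may take $\beta=\mathrm{tol}/(2n^3)$, and the final residual bound changes by a constant factor.

## 6. Conclusions

A pipelined scheme with one SPMV per iteration cannot both reproduce the Lanczos process exactly and keep error propagation in the Lanczos relation under control on all matrices. Once the shifts are made visible to the inner product, a pipeline of any length becomes stable with logarithmically many bits. The communication pattern of p($l$)-CG and its $O(l)$ vector storage are retained. With learned shifts, and under the assumptions of Theorem 5.3, the method also attains Greenbaum's convergence bound.

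The results have limits. The exponents in (4.1) have not been optimized and are too large to certify a run in double precision. The residual gap is linear in $\epsilon$ for fixed $\tau$, but the backward error $h$ is proportional to $\tau$, which the proof requires to be at least $N\epsilon^{1/8}$. Preconditioning is covered only when the symmetrically preconditioned operator satisfies the SPMV error model of Section 4. No numerical experiments are reported, and the best practical value of $\tau$ remains to be determined.

## References

1. Z. Bai, D. Hu, L. Reichel, A Newton basis GMRES implementation, *IMA J. Numer. Anal.* 14 (1994).
2. E. Carson, J. Demmel, Accuracy of the $s$-step Lanczos method for the symmetric eigenproblem in finite precision, *SIAM J. Matrix Anal. Appl.* 36 (2015).
3. E. Carson, M. Rozložník, Z. Strakoš, P. Tichý, M. Tůma, The numerical stability analysis of pipelined conjugate gradient methods: historical context and methodology, *SIAM J. Sci. Comput.* 40 (2018).
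4. T. Chen, A simple stability analysis of the Lanczos algorithm in finite precision arithmetic, arXiv:2608.21268 (2026).
5. T. Chen, E. Carson, Predict-and-recompute conjugate gradient variants, *SIAM J. Sci. Comput.* 42 (2020).
6. T. Chen, T. Trogdon, Stability of the Lanczos algorithm on matrices with regular spectral distributions, *Linear Algebra Appl.* 682 (2024).
7. S. Cools, J. Cornelis, W. Vanroose, Numerically stable recurrence relations for the communication hiding pipelined Conjugate Gradient method, arXiv:1902.03100 (2019).
8. S. Cools, E. F. Yetkin, E. Agullo, L. Giraud, W. Vanroose, Analyzing the effect of local rounding error propagation on the maximal attainable accuracy of the pipelined Conjugate Gradient method, *SIAM J. Matrix Anal. Appl.* 39 (2018).
9. J. Cornelis, S. Cools, W. Vanroose, The communication-hiding Conjugate Gradient method with deep pipelines, arXiv:1801.04728 (2018).
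10. P. Ghysels, T. Ashby, K. Meerbergen, W. Vanroose, Hiding global communication latency in the GMRES algorithm on massively parallel machines, *SIAM J. Sci. Comput.* 35 (2013).
11. P. Ghysels, W. Vanroose, Hiding global synchronization latency in the preconditioned Conjugate Gradient algorithm, *Parallel Comput.* 40 (2014).
12. A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, *Linear Algebra Appl.* 113 (1989).
13. A. Greenbaum, H. Liu, T. Chen, On the convergence rate of variants of the conjugate gradient algorithm in finite precision arithmetic, arXiv:1905.05874 (2019).
14. M. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49 (1952).
15. J. B. Lasserre, E. Pauwels, The empirical Christoffel function with applications in data analysis, *Adv. Comput. Math.* 45 (2019).
16. C. C. Paige, Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem, *Linear Algebra Appl.* 34 (1980).
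17. C. C. Paige, An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process, *SIAM J. Matrix Anal. Appl.* 31 (2010).
18. H. D. Simon, The Lanczos algorithm with partial reorthogonalization, *Math. Comp.* 42 (1984).
19. J. Van Rosendale, Minimizing inner product data dependencies in conjugate gradient iteration, *Proc. Int. Conf. Parallel Processing* (1983).

## Appendix A. Proof of Lemma 4.2

The notation in this appendix is local. Let $U=[u_0,\dots,u_j]$, and let $T$ be the $(j+1)\times j$ tridiagonal matrix of coefficients. For $U$ and for the matrix $W$ below, a prime removes the last column. For an upper triangular matrix of order $j+1$, it selects the leading $j\times j$ block. Thus $BU'=UT+F$, where the columns $F_r$ of $F$ have norm at most $\omega$.

*An orthonormal basis.* Write $U^TU=I+R+R^T$ with $R$ strictly upper triangular. Following [17], put $Y=(I+R)^{-1}$ and $S=I-Y$. Then
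$$(UY)^TUY=Y+Y^T-Y^TY=I-S^TS.$$
Hence $\|UY\|\le1$, $\|S\|\le1$ and $\|Y\|\le2$.

Stack the blocks $UYS^k$, $k=0,\dots,j$, into a matrix $W$. Since $S^{j+1}=0$, the sum for $W^TW$ telescopes to $I$. Since $Se_0=0$, the first column of $W$ is $(u_0,0,\dots,0)$.

*A commutator estimate.* For upper triangular $X$ define $[X]=XT-TX'$. This satisfies the product rule $[X_1X_2]=X_1[X_2]+[X_1]X_2'$. The entries of $[R]$ are as follows.

- Below the diagonal they vanish.
- On the diagonal they equal $\delta_k(u_k,u_{k+1})-\delta_{k-1}(u_{k-1},u_k)$.
- For $i<k$ they equal $(F_i,u_k)-(u_i,F_k)$. To see this, expand both sides of $(u_i,Bu_k)=(Bu_i,u_k)$. When $i=k-1$, the terms $\delta_i\|u_i\|^2$ and $\delta_i\|u_k\|^2$ cancel.

Therefore $\|[R]\|_F\le2j\omega$. The product rule gives $[S]=-[Y]=Y[R]Y'$, and then $\|[S^k]\|_F\le8jk\omega$.

*The perturbation.* Put $\Delta=(I\otimes B)W'-WT$. Its block number $k$ is
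$$F(YS^k)'-U[YS^k]=F(YS^k)'-UY[S^k]+UY[R](YS^k)'.$$
The Frobenius norm of this block is at most $(2\sqrt j+8j^2+4j)\omega\le14j^2\omega$. Hence $\|\Delta\|_F\le20j^3\omega$.

The matrix $W'^T\Delta$ is symmetric, and therefore so is
$$\mathcal E=-\Delta W'^T-W'\Delta^T(I-W'W'^T).$$
We have $\|\mathcal E\|_F\le2\|\Delta\|_F$ and $\mathcal EW'=-\Delta$. Thus $(I\otimes B+\mathcal E)W'=WT$, which is an exact Lanczos relation with orthonormal vectors. ∎
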